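# The Price of Recurrence in Stationary Linear World Models: Stable Subspaces, Dyadic Spectra, and a Logarithmic Width Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The best rank-$r$ code for predicting $H$ steps of a linear system has systematic error equal to the squared singular-value tail of a block-Krylov operator. A world model must also advance its code with one fixed transition, so for it this tail is only a lower bound. We determine the cost of attaining the bound with linear models of stationary autonomous linear systems. First, at equal latent width, the worst-case error ratio is exactly $\min\{r+1,H\}$. Second, the variance explained by the best recursive model of any width $m\ge2$ is determined, up to absolute constants, by the pooled spectrum of the operator's dyadic horizon windows. Third, for $0\le\varepsilon\le1$, the width necessary and sufficient to come within a factor $1+\varepsilon$ of the rank-$r$ tail on every such system is
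$$\Theta\big(r\log\min\{2H,\,2/\varepsilon\}\big).$$
In particular, no fixed width matches a single shared coordinate on all systems and horizons. Two supporting results delimit the assumptions. With observed white actions the worst-case ratio is $H$ at every width $m\ge r$, and without stationarity the required width is $rH$.

## 1 Introduction

A latent world model compresses the present state and then applies a learned transition repeatedly. Both operations restrict what it can predict. Mai et al. [2026, Theorem 1] measure the first restriction exactly. If each horizon has its own decoder, the least systematic error of a rank-$r$ code is
$$S_r=\sum_{i>r}\sigma_i(\mathcal K_H)^2,\qquad \mathcal K_H=[A\Sigma^{1/2};\dots;A^H\Sigma^{1/2}],$$
where $A$ is the transition matrix and $\Sigma$ the state covariance. They observe that $S_r$ is a lower bound for recursive models and that equality can fail. They do not quantify the gap.

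This paper measures the second restriction. Write $R_m$ for the optimal systematic error of a recursive linear model of width $m$. We ask how large $R_r/S_r$ can be, which spectral quantity governs $R_m$, and how much additional width closes the gap.

Our three theorems concern stationary autonomous systems of arbitrary dimension, with no normality or spectral-gap assumption. Theorem 1 shows that recurrence costs nothing in operator norm, but costs a sharp factor $\min\{r+1,H\}$ in mean squared error. Theorem 2 expresses the explained variance through the singular values of the horizon windows $[2^j,2^{j+1})$. Theorem 3, the main result, combines them. The relative excess over $S_r$ decays exponentially in $m/r$ and disappears once $m$ reaches order $r\log(2H)$. A delay line with taps at the powers of two shows that both rates are optimal up to constants.

For comparison, established techniques give width $O(r/\varepsilon)$ in the normal and infinite-horizon cases. We obtain $O(r\log(2/\varepsilon))$ for every stationary autonomous system and every finite horizon, together with a matching lower bound.

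## 2 Related Work

**Direct and recursive prediction.** Our starting point is the shared-code bottleneck of Mai et al. [2026]. Somalwar et al. [2025] compare the estimation error and bias of direct and autoregressive linear predictors, without a latent rank constraint. Delays are standard hard instances for linear memories [François et al., 2025; Ran-Milo et al., 2026]. Song [2026] finds the state dimension needed for one algebraically decaying target. We instead compare against each system's own optimal code, uniformly over systems.

**Hankel approximation and model reduction.** At infinite horizon, operator-norm optimality of recursive models is the theorem of Adamyan, Arov and Krein [1971], developed for multivariable systems by Glover [1984]. Theorem 1(a) is a one-sided, finite-horizon counterpart. Its use of an invariant subspace in an indefinite metric follows Treil and Volberg [1994], and its dimension count is the classical inertia argument for Stein's inequality. Time-limited balanced truncation has output-error bounds for a particular reduction method [Redmann and Kürschner, 2018]. Theorem 2 is in the spirit of the dyadic descriptions of Hankel operators in Peller [2003].

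**Structured low-rank approximation.** If the whitened transition is normal, the columns of $\mathcal K_H$ in its eigenbasis are geometric sequences. Column selection then gives the factor $r+1$ with $r$ complex modes [Deshpande et al., 2006], and the factor $1+\varepsilon$ with $O(r/\varepsilon)$ modes [Guruswami and Sinop, 2012]. The latter rate is optimal for general column selection. Kapralov et al. [2023] obtain rank $\widetilde O(r\log(1/\delta)/\varepsilon)$, with an additive error controlled by $\delta$, for the different problem of Toeplitz approximation of positive semidefinite Toeplitz matrices. Our inequality (2) is the passage from operator to Frobenius norm that they also use. On its own, it yields only the $r/\varepsilon$ rate.

**Resolvent tests.** The Weiss conjecture asks whether testing against single modes controls an observation operator. For contraction semigroups it holds with scalar outputs [Jacob and Partington, 2001] and fails with infinite-dimensional outputs [Jacob, Partington and Pott, 2002]. A logarithmically strengthened test suffices [Zwart, 2005]. This is the phenomenon behind our $\log H$. Lemma 2 adapts a resolvent estimate from that literature to the residual of matching pursuit [Mallat and Zhang, 1993].

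## 3 Theoretical Framework

We treat equal width first, then the dyadic spectrum, and then the width law that uses both. Proof sketches follow the statements. Appendix A contains complete proofs.

### 3.1 Definitions

Consider $s_{t+1}=As_t+Ba_t+\xi_t$ in $\mathbb R^D$. The variables $s_0,a_0,a_1,\dots,\xi_0,\xi_1,\dots$ are independent and centered, with $\operatorname{Cov}(s_0)=\Sigma\succ0$, $\operatorname{Cov}(a_t)=I$ and $\operatorname{Cov}(\xi_t)=\Sigma_\xi$. The *systematic error* of a linear predictor is $\sum_{t<H}\mathbb E\|s_{t+1}-\hat s_{t+1}\|^2$ minus the contribution of the process noise.

Throughout, $r,H\ge1$, and $\|\cdot\|$ is the operator norm on matrices. Write $K=\mathcal K_H$, with blocks $K_t=A^{t+1}\Sigma^{1/2}$ for $0\le t<H$. Set $\lambda_i=\sigma_i(K)^2$, padded with zeros, so that $S_r=\sum_{i>r}\lambda_i$.

**Definition 1 (Recursive model).** A recursive model of width $m$ has $z_t\in\mathbb R^m$ and
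$$z_0=Es_0,\qquad z_{t+1}=Fz_t+Ga_t,\qquad \hat s_{t+1}=Cz_t+G'a_t .$$
The infimum of its systematic error over all these matrices is $R_m$.

**Definition 2 (Recursive subspace).** A subspace $V\subseteq\mathbb R^{HD}$ is *$m$-recursive* if it is the column space of $[C;CF;\dots;CF^{H-1}]$ for some $F\in\mathbb R^{m\times m}$. We write $P_V$ for its orthogonal projector and $Q_V=I-P_V$.

An $m$-recursive subspace has dimension at most $m$ and is also $(m+1)$-recursive. Its sum with a $k$-recursive subspace is $(m+k)$-recursive.

**Definition 3 (Dyadic spectrum).** Let $I_j=\{t<H:2^j\le t+1<2^{j+1}\}$. For a block column $Y=(Y_t)_{t<H}$, let $Y_{I_j}$ consist of the blocks indexed by $I_j$, and put $b(Y)=\max_j\|Y_{I_j}\|$. The *dyadic spectrum* $\mu_1\ge\mu_2\ge\cdots$ lists the squared singular values of all the $K_{I_j}$ together, padded with zeros.

**Assumption 1 (Stationarity).** $\Sigma=A\Sigma A^\top+BB^\top+\Sigma_\xi$.

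**Assumption 2 (Autonomy).** $B=0$.

A system run under a fixed linear feedback policy is autonomous once the policy is absorbed into $A$. Under Assumption 1, the matrix $T=\Sigma^{-1/2}A\Sigma^{1/2}$ satisfies $\|T\|\le1$ and $K_{t+s}=K_tT^s$. Under Assumption 2, absorbing $\Sigma^{1/2}$ into $E$ gives
$$R_m=\inf_{C,F,E}\sum_{t<H}\|K_t-CF^tE\|_F^2=\inf_{V\ m\text{-recursive}}\|Q_VK\|_F^2. \tag{1}$$
Decoding after the transition, as Mai et al. do, replaces $F^t$ by $F^{t+1}$. This leaves (1) unchanged, since invertible matrices are dense.

### 3.2 The Exact Price at Equal Width

**Theorem 1 (Equal-width comparison).** *Under Assumptions 1 and 2:*

*(a) For every $m$ and every $\theta>\lambda_{m+1}$, some $m$-recursive $V$ satisfies $\|Q_VK\|^2\le\theta$. Consequently $R_m\le\sum_i\min\{\lambda_i,\lambda_{m+1}\}$.*

*(b) $S_r\le R_r\le\min\{r+1,H\}\,S_r$. For every $r$ and $H$, no smaller upper constant holds for all systems.*

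*Proof sketch.* Stationarity makes the forward shift expansive for the indefinite form $\theta I-KK^\top$. We complete the shift to a strictly expansive square matrix. The stable subspace of its transpose is recursive and has dimension at most $m$. The factor $H$ comes from Proposition 1. For sharpness, $r$ high-variance coordinates of a delay line occupy the entire latent state, so the model forgets each value just before it reaches one further coordinate. □

### 3.3 The Spectrum Seen by a Recursive Model

**Theorem 2 (Dyadic spectrum).** *Under Assumptions 1 and 2, for every $m\ge2$,*
$$\frac1{50}\sum_{i\le m}\mu_i\ \le\ \|K\|_F^2-R_m\ \le\ 100\sum_{i\le m}\mu_i .$$

*Proof sketch.* An $m$-recursive subspace captures at most $80m\,b(Y)^2$ of the squared Frobenius norm of any $Y$, however many windows there are. Conversely, we add geometric modes greedily. Once no mode helps, a Cesàro average of the residual is small on every window. □

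**Interpreting the two spectra.** A shared code explains $\sum_{i\le m}\lambda_i$, and one of its coordinates can collect variance from every time scale. A recursive model is limited, up to a constant, to one window's singular direction per coordinate.

### 3.4 The Logarithmic Width Law

**Theorem 3 (Width needed to attain the bottleneck).** *Under Assumptions 1 and 2:*

*(a) If $m\ge600\,r\log_2(2H)$, then $R_m\le S_r$.*

*(b) If $m\ge6r$, then $R_m\le\big(1+e^{-m/(22000r)}\big)S_r$.*

*(c) Let $m\ge r$ and $\ell=\lceil80m/r\rceil$. If $H\ge2^\ell$, some system satisfying both assumptions has $R_m>(1+2^{-\ell-1})S_r>0$.*

*Hence, for $0\le\varepsilon\le1$, the least $m$ for which $R_m\le(1+\varepsilon)S_r$ holds on all such systems, in all dimensions, is $\Theta\big(r\log\min\{2H,2/\varepsilon\}\big)$. The implied constants are absolute, and $2/0=\infty$.*

*Proof sketch.* Put $\tau=\lambda_{m+1}$ and suppose $R_m>S_r$. Theorem 1 gives a model of width $2r$ with excess error at most $2r\tau$. Greedy modes cannot recover this excess. Therefore, apart from a low-rank term and a small Frobenius-norm term, every window of $K$ has squared norm $O(r\tau/m)$. Summing over windows proves (a).

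For (b), we apply Theorem 1(a) again at every threshold below $\tau$. The window bound limits what each resulting subspace can capture. This gives a differential inequality which forces $S_r\ge r\tau e^{\Omega(m/r)}$. Part (c) uses the lacunary delay line of Section 4. □

**Diagonal models.** Every transition constructed in the upper-bound proofs has spectral radius at most one, so it is a limit of stable matrices diagonalizable over $\mathbb C$. The upper bounds on $R_m$ therefore also hold for stable diagonal state-space models, with conjugate poles represented by real $2\times2$ blocks. The lower bounds allow arbitrary $F$.

### 3.5 Supporting Results on Actions and Stationarity

**Proposition 1 (Observed actions).** *Under Assumption 1 alone, $R_m\le HS_r$ for $m\ge r$. The factor $H$ is optimal for every such $m$ and $r$.*

*Proof sketch.* Project the state onto the optimal code after each step. The discarded components have joint covariance at most $I$, so each horizon costs at most $S_r$. Many parallel action delays approach this bound. □

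**Proposition 2 (Nonstationary starts).** *Under Assumption 2 alone, $R_{rH}\le S_r$. For every $m<rH$, the ratio $R_m/S_r$ is unbounded.*

*Proof sketch.* A shift register implements any shared code. Conversely, $r$ initial directions can visit $rH$ orthogonal directions, all of which one decoder must span. □

## 4 Explicit Constructions and Results

A *delay line with weights* $w_0,\dots,w_n>0$ is defined by
$$Te_i=e_{i+1}\ (i<n),\qquad Te_n=0,\qquad \Sigma=\operatorname{diag}(w_i),\qquad A=\Sigma^{1/2}T\Sigma^{-1/2}.$$
With $B=0$ and $\Sigma_\xi=w_0e_0e_0^\top$, it satisfies both assumptions. We have $K_te_i=\sqrt{w_{i+t+1}}\,e_{i+t+1}$, read as zero past the end of the line. The columns of $K$ have disjoint supports, so its singular values, and those of each window, are column norms.

Table 1 lists the extremal systems. All entries are derived in Appendix A.

**Table 1: Constructions proving sharpness.**

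| Result | Construction | Shared code | Recursive model |
|---|---|---|---|
| Theorem 1 | Weights $(1,w,\dots,w,1)$ with $r$ entries $w\to\infty$ | $S_r=1$ | $R_r\to\min\{r+1,H\}$ |
| Theorem 3 | $r$ lines with weight $1$ at $1,2,4,\dots,2^\ell$; other weights tend to $0$ | Explains $r(\ell+1)$ in the limit | Explains at most $80m$ in the limit |
| Proposition 1 | $n$ two-step action delays | $S_r=n-r$ | $R_m\ge H(n-m)$ |
| Proposition 2 | $r$ shifts, started near their first coordinates | $S_r\to0$ | $R_m\ge rH-m$ |

In the second construction, the shared code stores the newest innovation of each line and reports it at $\ell+1$ different horizons. A recursive model must also keep track of when to report it. The construction shows that this takes $\Omega(\ell)$ coordinates per line.

## 5 Discussion & Conclusion

### 5.1 Discussion

The Krylov spectrum is a reliable guide to latent width on stationary autonomous systems, provided some slack is allowed. Using exactly $r$ coordinates can multiply the error by $\min\{r+1,H\}$. After a constant-factor enlargement, each further $O(r)$ coordinates halve the guaranteed relative excess. With observed actions the comparison changes, because the shared-code benchmark receives all actions uncompressed while a recursive model must remember them.

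### 5.2 Limitations & Future Work

The results concern population error and linear models. They give no guarantee for gradient training. The constants in Theorem 3 are large and far apart, so it identifies a growth rate and should not be used as a numerical sizing rule. The delay-line examples use ill-conditioned covariances, and the lacunary ones have dimension growing with $2^\ell$. We do not determine the optimal rates under bounded conditioning or fixed dimension.

### 5.3 Conclusion

For stationary autonomous linear systems, the worst-case cost of recurrence is a factor $\min\{r+1,H\}$ in error at equal width, or a factor $\Theta(\log(2H))$ in width at equal error. A relative tolerance $\varepsilon\le1$ reduces the second factor to $\Theta(\log\min\{2H,2/\varepsilon\})$.

## A Full Proofs

An orthogonal projector $Q$ does not increase singular values. Hence, for any matrix $M$,
$$\|QM\|^2\le\theta\quad\Longrightarrow\quad\|QM\|_F^2\le\sum_i\min\{\sigma_i(M)^2,\theta\}. \tag{2}$$
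We also use Weyl's inequalities and Hardy's inequality
$$\sum_{t\ge0}\Big(\frac1{t+1}\sum_{u=0}^t\alpha_u\Big)^2\le4\sum_{t\ge0}\alpha_t^2.$$

### A.1 Proof of Theorem 1

**Part (a).** For $H=1$, every subspace of dimension at most $m$ is $m$-recursive, and the SVD suffices. Let $H\ge2$ and $n=HD$.

Let $J_0,J_1:\mathbb R^{n-D}\to\mathbb R^n$ insert a zero block at the end and at the beginning, respectively. Since $J_1^\top K=J_0^\top KT$ and $\|T\|\le1$,
$$J_1^\top KK^\top J_1\preceq J_0^\top KK^\top J_0 .$$
Choose $\lambda_{m+1}<\theta_0<\dots<\theta_{H-1}<\theta$ so that
$$N=\operatorname{diag}(\theta_0I_D,\dots,\theta_{H-1}I_D)-KK^\top$$
is nonsingular. Then $N$ has at most $m$ negative eigenvalues, and $J_1^\top NJ_1\succ J_0^\top NJ_0$.

*Completing the shift.* The quadratic form $(x,y)\mapsto y^\top Ny-x^\top Nx$ on $\mathbb R^{2n}$ has signature $(n,n)$. It is positive definite on the $(n-D)$-dimensional subspace $\{(J_0u,J_1u)\}$. The orthogonal complement of this subspace for the form has signature $(D,n)$. We can therefore adjoin $D$ vectors $(x_i,y_i)$ to obtain an $n$-dimensional positive definite subspace.

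Positive definiteness is an open condition, so after perturbing the $x_i$ we may assume that $[J_0,x_1,\dots,x_D]$ is invertible. The subspace is then the graph of a matrix $\Phi$ satisfying
$$\Phi J_0=J_1,\qquad\Phi^\top N\Phi\succ N .$$

*Splitting its spectrum.* If $\Phi x=\zeta x$ with $x\ne0$, then $(|\zeta|^2-1)x^*Nx>0$, so $|\zeta|\ne1$. Thus $\mathbb R^n=X_-\oplus X_+$, where $X_-$ and $X_+$ are the real spectral subspaces for $|\zeta|<1$ and $|\zeta|>1$.

For nonzero $x\in X_-$, the sequence $(\Phi^kx)^\top N\Phi^kx$ is nondecreasing, increases strictly at its first step, and tends to zero. Hence $x^\top Nx<0$, which gives $\dim X_-\le m$. Iterating $\Phi^{-1}$ on $X_+$ shows in the same way that $x^\top Nx\ge0$ there.

*The recursive subspace.* Put $V=X_+^\perp$. It has dimension at most $m$ and is invariant under $\Phi^\top$, whose restriction to $V$ is stable. For a basis matrix $O$ of $V$, write $\Phi^\top O=OF$. Then
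$$J_1^\top O=J_0^\top\Phi^\top O=J_0^\top OF .$$
This says $O_{t+1}=O_tF$, so $V$ is $m$-recursive. For $x\in V^\perp=X_+$, the inequality $x^\top Nx\ge0$ gives $\|K^\top x\|^2\le\theta\|x\|^2$. Hence $\|Q_VK\|^2\le\theta$. The bound on $R_m$ follows from (1) and (2) as $\theta\downarrow\lambda_{m+1}$.

**Part (b).** Eckart–Young gives $S_r\le R_r$. Part (a) gives $R_r\le S_r+r\lambda_{r+1}\le(r+1)S_r$. The bound $R_r\le HS_r$ is proved independently in A.4.

For sharpness we may assume $H\ge2$. Take the delay line on coordinates $0,\dots,r+1$ with weights $(1,w,\dots,w,1)$, where $w\ge1$. Columns $0,\dots,r-1$ of $K$ have squared norm at least $w$, column $r$ has norm one, and the last column vanishes. Thus $S_r=1$.

Consider any width-$r$ approximants $(CF^tE)_t$ in (1) whose errors stay bounded along a sequence $w\to\infty$. Discard the last column of $K$ and of $E$. Write rows $1,\dots,r$ of $C$ as $\sqrt w\,C'$, and row $r+1$ as $c$. Let $T_0$ be the nilpotent shift on coordinates $0,\dots,r-1$.

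Rows $1,\dots,r$ of $K_t$ equal $\sqrt w\,T_0^t[I_r\ 0]$. Bounded error at $t=0,1$ therefore forces
$$C'E\to[I_r\ 0],\qquad C'FE\to T_0[I_r\ 0].$$
In particular $C'$ is eventually invertible, and a change of latent basis makes $C'=I_r$. In that basis $E\to[I_r\ 0]$ and $F\to T_0$. The row $cE$ is bounded, so $c$ is bounded.

For $0\le t<\min\{r+1,H\}$, the $(r+1,r-t)$ entry of $K_t$ equals one. The approximant's entry $cF^tEe_{r-t}$ tends to zero, because $T_0^t[I_r\ 0]e_{r-t}=0$. The errors therefore have lower limit at least $\min\{r+1,H\}$. Applying this to near-minimizers proves sharpness. □

### A.2 Proof of Theorem 2

We prove two lemmas, both of which are used again for Theorem 3. Put $h_0=\lceil H/2\rceil$.

**Lemma 1 (Window bound).** *For every $k$-recursive $V$ and every block column $Y$, we have $\|P_VY\|_F^2\le80k\,b(Y)^2$.*

*Proof.* Write $b=b(Y)$. Let $L$ be the left shift on $\mathbb R^{HD}$, so that $(Lg)_t=g_{t+1}$, with $g_t=0$ for $t\ge H$.

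*Step 1: sums over shifts.* We claim that every $g$ satisfies
$$\sum_{s\ge0}\|Y^\top L^sg\|^2\le8\pi b^2\sum_{s\ge0}\|L^sg\|^2. \tag{3}$$
Set $\omega(t,s)=\sqrt{(t+1)(s+1)}/(t+s+1)$. For $t\in I_j$ and $s\in I_a$, this is at most $1$ if $j=a$, and at most $2^{-(|j-a|-1)/2}$ otherwise. These bounds sum over $j$ to less than $8$. Hence $\sum_t\omega(t,s)Y_t^\top Y_t\preceq8b^2I$, and Cauchy–Schwarz gives
$$\|Y^\top L^sg\|^2\le8b^2\sum_t\frac{\|g_{t+s}\|^2}{\omega(t,s)} .$$
By convexity of the integrand below,
$$\sum_{t+s=n}\frac1{\omega(t,s)}=(n+1)\sum_{i=1}^{n+1}\frac1{\sqrt{i(n+2-i)}}\le(n+1)\int_0^{n+2}\frac{dx}{\sqrt{x(n+2-x)}}=\pi(n+1).$$
Since $\sum_s\|L^sg\|^2=\sum_n(n+1)\|g_n\|^2$, summing over $s$ proves (3).

*Step 2: truncations of $V$.* Let $V_h$ be obtained from $V$ by setting all blocks $t\ge h$ to zero, and let $P_h$ be its projector. Recursiveness gives $LV_h\subseteq V_{h-1}$. Thus $LP_hL^\top$ is a positive semidefinite contraction with range in $V_{h-1}$, so $LP_hL^\top\preceq P_{h-1}$.

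For $X=\sum_{h=1}^HP_h$, it follows that $X-LXL^\top\succeq0$. Write this difference as a finite sum $\sum_g gg^\top$. Since $L$ is nilpotent, $X=\sum_g\sum_s(L^sg)(L^sg)^\top$. Now (3) yields
$$\sum_{h=1}^H\|P_hY\|_F^2\le8\pi b^2\operatorname{tr}X\le8\pi b^2kH. \tag{4}$$

*Step 3: the two halves.* Split $Y=Y'+Y''$, where $Y'$ keeps the blocks $t<h_0$. For $h\ge h_0$, truncating a vector of $V$ at $h$ preserves its inner products with the columns of $Y'$ and does not increase its norm. Hence $\|P_VY'\|_F\le\|P_hY'\|_F$. There are at least $H/2$ such $h$, so (4), applied to $Y'$, gives $\|P_VY'\|_F^2\le16\pi kb^2$.

The matrix $Y''$ meets at most two windows, so $\|P_VY''\|_F^2\le k\|Y''\|^2\le2kb^2$. Finally, $(\sqrt{16\pi}+\sqrt2)^2<80$. □

**Lemma 2 (Mode pursuit).** *Suppose Assumptions 1 and 2 hold. Let $V_0$ be $k$-recursive, put $\Delta^0=Q_{V_0}K$, and fix $\gamma>0$ and an integer $q\ge1$. Then at least one of the following holds:*

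*(i) Some $(k+2q)$-recursive $V$ satisfies $\|Q_VK\|_F^2\le\|\Delta^0\|_F^2-\gamma$.*

*(ii) $\Delta^0=Z+Y$, where $\|Z\|_F\le2\sqrt\gamma+5\sqrt k\,\|\Delta^0\|$ and $b(Y)^2\le8\gamma/q$.*

*Proof.* Put $\beta=\gamma/q$. A *mode* is a vector $v=(\zeta^ty)_{t<H}$ with $|\zeta|<1$ and $y\in\mathbb C^D$. Its real and imaginary parts span a $2$-recursive subspace.

*Step 1: greedy selection.* Start with $V=V_0$. Whenever a mode satisfies $\|v^*Q_VK\|^2>\beta\|v\|^2$, add its real and imaginary parts to $V$, stopping after at most $q$ additions. Each addition lowers $\|Q_VK\|_F^2$ by more than $\beta$.

If the total decrease is at least $\gamma$, then (i) holds. Otherwise the process stopped because no such mode remained. The final residual $\Delta=Q_VK$ then satisfies
$$\|\Delta^0-\Delta\|_F^2\le\gamma,\qquad\Big\|\sum_{t<H}\zeta^t\Delta_t\Big\|^2\le\frac\beta{1-|\zeta|^2}\quad(|\zeta|<1). \tag{5}$$

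*Step 2: averaging the residual.* For a block column $M$, define
$$(\mathcal CM)_t=\frac1{t+1}\sum_{u=0}^tM_uT^{t-u}.$$
Hardy's inequality and $\|T\|\le1$ give $\|\mathcal CM\|_F\le2\|M\|_F$. Set $Y=\mathcal C\Delta$.

For $t<H$, the coefficient of $\zeta^t$ in $\big(\sum_u\zeta^u\Delta_u\big)(I-\zeta T)^{-1}x$ is $(t+1)Y_tx$. Parseval's identity on $|\zeta|=\rho$ and (5) give
$$\sum_{t<H}\rho^{2t}(t+1)^2\|Y_tx\|^2\le\frac\beta{1-\rho^2}\sum_{t\ge0}\rho^{2t}\|T^tx\|^2\le\frac{\beta\|x\|^2}{(1-\rho^2)^2}.$$
Take $\rho^2=1-2^{-j}$, with $\rho^0=1$ when $j=0$. For $t\in I_j$ we have $t+1\ge2^j$ and $t\le2(2^j-1)$, so $\rho^{2t}\ge e^{-2}$. Thus $\|Y_{I_j}\|^2\le e^2\beta\le8\beta$.

*Step 3: the effect of averaging on $\Delta^0$.* We claim that
$$\|\Delta^0-\mathcal C\Delta^0\|_F^2\le24k\|\Delta^0\|^2. \tag{6}$$
Write $P_{V_0}K=(C_0F_0^tE_0)_t$, with $F_0$ of size $k$. For $0\le s<H$, define a block column $W^s$ by
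$$W^s_u=\Delta^0_{u+s}-\Delta^0_uT^s=C_0F_0^u(E_0T^s-F_0^sE_0),\qquad0\le u<H-s .$$
The first expression gives $\|W^s\|\le2\|\Delta^0\|$, and the second gives $\operatorname{rank}W^s\le k$. Moreover,
$$(\Delta^0-\mathcal C\Delta^0)_t=\frac1{t+1}\sum_{u=0}^tW^{t-u}_u .$$
By Jensen's inequality, the blocks $t\ge h_0$ contribute at most $(2/H)\sum_s\|W^s\|_F^2\le8k\|\Delta^0\|^2$ to (6).

For $t<h_0$, only $s<h_0$ occurs, and then $H-s\ge h_0$. Let $U$ be an orthonormal basis matrix for the column space of $(C_0F_0^u)_{u<h_0}$. The first $h_0$ blocks of $W^s$ equal $UM_s$ for a matrix $M_s$ with $\|M_s\|\le2\|\Delta^0\|$. Hence $\|W^s_u\|_F\le2\|\Delta^0\|\,\|U_u\|_F$, uniformly in $s$. By Hardy's inequality, these blocks contribute at most $16\|\Delta^0\|^2\|U\|_F^2\le16k\|\Delta^0\|^2$. This proves (6).

Finally,
$$Z=\Delta^0-Y=(\Delta^0-\mathcal C\Delta^0)+\mathcal C(\Delta^0-\Delta),$$
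so (5) and (6) give (ii). □

**Proof of the theorem.** Put $\Lambda=\sum_{i\le m}\mu_i$. Take an SVD of each window of $K$ and collect the $m$ largest components overall in $Z$. Then $K=Z+Y$ with $\|Z\|_F^2=\Lambda$ and $b(Y)^2\le\Lambda/m$. For every $m$-recursive $V$, Lemma 1 gives
$$\|P_VK\|_F^2\le(1+\sqrt{80})^2\Lambda\le100\Lambda .$$

Conversely, take any $\gamma>\|K\|_F^2-R_m$. Apply Lemma 2 with $k=0$ and $q=\lfloor m/2\rfloor\ge m/3$. Alternative (i) is impossible, so $K=Z+Y$ with $\|Z\|_F\le2\sqrt\gamma$ and $b(Y)^2\le24\gamma/m$.

The Euclidean norm of the $m$ largest singular values is a matrix norm. Its triangle inequality, applied to the block-diagonal matrix $\bigoplus_jK_{I_j}$, gives
$$\sqrt\Lambda\le\|Z\|_F+\sqrt m\,b(Y)\le(2+\sqrt{24})\sqrt\gamma\le\sqrt{50\gamma}.$$
Let $\gamma$ decrease to $\|K\|_F^2-R_m$. □

### A.3 Proof of Theorem 3

**A common decomposition.** Let $m\ge6r$ and $\tau=\lambda_{m+1}$. We may assume $R_m>S_r$, since otherwise (a) and (b) hold. Theorem 1(a) gives
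$$S_r<R_m\le S_r+r\tau-\sum_{r<i\le m}(\lambda_i-\tau). \tag{7}$$
The summands are nonnegative, so $\tau>0$ and $r(\lambda_{2r}-\tau)<r\tau$. In particular $\lambda_{2r+1}<2\tau$.

By Theorem 1(a) and (2), there is a $2r$-recursive $V_0$ whose residual satisfies
$$\|\Delta^0\|^2\le2\tau,\qquad\|\Delta^0\|_F^2\le S_r+2r\tau .$$
Apply Lemma 2 with $k=2r$, $\gamma=2r\tau$ and $q=\lfloor(m-2r)/2\rfloor\ge m/4$. Alternative (i) would give $R_m\le S_r$. Therefore
$$K=P_{V_0}K+Z+Y,\qquad\|Z\|_F\le13\sqrt{r\tau},\qquad b(Y)^2\le\frac{64r\tau}m, \tag{8}$$
where $P_{V_0}K$ has rank at most $2r$.

**Part (a).** There are at most $\log_2(2H)$ windows, so $\|Y\|^2\le b(Y)^2\log_2(2H)$. Also $m+1-2r\ge2m/3$. Weyl's inequalities and (8) give
$$\sqrt\tau=\sigma_{m+1}(K)\le\frac{\|Z\|_F}{\sqrt{m+1-2r}}+\|Y\|\le24\sqrt{\frac{r\tau\log_2(2H)}m}.$$
Thus $R_m>S_r$ forces $m\le576\,r\log_2(2H)$, which proves (a).

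**Part (b).** Define the continuous, piecewise linear function
$$f(\theta)=\sum_{i>2r}(\lambda_i-\theta)_+ .$$
Let $\Pi$ project onto the row space of $P_{V_0}K$, and put
$$\widetilde K=K(I-\Pi)=(Z+Y)(I-\Pi).$$
Since $\operatorname{rank}\Pi\le2r$, we have $\sigma_i(\widetilde K)^2\ge\lambda_{i+2r}$.

Fix $\theta\in(0,\tau)$ different from every $\lambda_i$, and let $n=\#\{i:\lambda_i>\theta\}$. Then $n>m$. Theorem 1(a) supplies an $n$-recursive $V$ with $\|Q_V\widetilde K\|^2\le\|Q_VK\|^2\le\theta$. By (2),
$$\|P_V\widetilde K\|_F^2=\|\widetilde K\|_F^2-\|Q_V\widetilde K\|_F^2\ge\sum_i\big(\sigma_i(\widetilde K)^2-\theta\big)_+\ge f(\theta).$$
On the other hand, (8) and Lemma 1 give
$$\|P_V\widetilde K\|_F\le\|Z\|_F+\|P_VY\|_F\le13\sqrt{r\tau}+\sqrt{\frac{5120\,r\tau n}m}\le85\sqrt{\frac{r\tau n}m}.$$
Since $-f'(\theta)=n-2r\ge2n/3$, these two estimates imply
$$-f'(\theta)\ge\frac m{11000\,r\tau}\,f(\theta).$$
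This holds at all but finitely many $\theta\in(0,\tau)$. Integrating over $[0,\tau/2]$ gives $f(\tau/2)\le e^{-m/(22000r)}f(0)$.

Now $f(0)\le S_r$, while $f(\tau/2)\ge(m+1-2r)\tau/2\ge r\tau$. Hence $r\tau\le e^{-m/(22000r)}S_r$, and (7) proves (b).

**Part (c).** Take $r$ independent delay lines on coordinates $0,\dots,2^\ell$. Give weight $1$ to the coordinates $1,2,4,\dots,2^\ell$ and weight $\delta$ to all others. We first evaluate the matrix $K$ at $\delta=0$.

Because $H\ge2^\ell$, the squared norm of column $i$ in each line is the number of powers of two in $(i,2^\ell]$. Consequently
$$\|K\|_F^2=r(2^{\ell+1}-1),\qquad\sum_{i\le r}\lambda_i=r(\ell+1),\qquad0<S_r<r2^{\ell+1}.$$
Within window $I_j$, column $i$ visits only coordinates in $[i+2^j,i+2^{j+1})$. This half-open interval contains at most one power of two, since its right endpoint is at most twice its left. Thus $b(K)\le1$. Lemma 1 and $80m\le r\ell$ give
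$$\inf_{V\ m\text{-recursive}}\|Q_VK\|_F^2\ge\|K\|_F^2-r\ell=S_r+r>(1+2^{-\ell-1})S_r .$$
The infimum and $S_r$ are squared distances from $K$ to fixed sets, so both are continuous in $\delta$. The strict inequality therefore persists for small $\delta>0$, where the system satisfies both assumptions.

**The width law.** Parts (a) and (b) give the upper bound. Conversely, suppose that width $m$ achieves the factor $1+\varepsilon$ on all systems. The stationary system with $A=\frac12I_r$ and $\Sigma=I_r$ has $S_r=0<S_{r-1}$, so $m\ge r$. By (c), either $H<2^\ell$ or $\varepsilon>2^{-\ell-1}$. In both cases
$$\log_2\min\{2H,2/\varepsilon\}\le\ell+2\le83m/r. \qquad\square$$

### A.4 Proof of Proposition 1

Put $\widetilde B=\Sigma^{-1/2}B$. Stationarity gives $\|[T\ \widetilde B]\|\le1$. Let $x_0=\Sigma^{-1/2}s_0$ and $x_{t+1}=Tx_t+\widetilde Ba_t$. The noise-free part of $s_{t+1}$ is $K_0x_t+Ba_t$.

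Let $\Pi$ project onto the leading $\min\{r,D\}$ right singular vectors of $K$. On its range, use the model
$$z_0=\Pi x_0,\qquad z_{t+1}=\Pi(Tz_t+\widetilde Ba_t),\qquad\hat s_{t+1}=K_0z_t+Ba_t .$$
The discarded components are $d_0=(I-\Pi)x_0$ and $d_{t+1}=(I-\Pi)(Tz_t+\widetilde Ba_t)$. They satisfy
$$\|z_0\|^2+\|d_0\|^2=\|x_0\|^2,\qquad\|z_{t+1}\|^2+\|d_{t+1}\|^2\le\|z_t\|^2+\|a_t\|^2 .$$
By telescoping, the linear map $(x_0,a_0,\dots,a_{t-1})\mapsto(d_0,\dots,d_t)$ is a contraction. Its input has identity covariance, so its output has covariance at most $I$.

Induction gives $x_t-z_t=\sum_{u\le t}T^{t-u}d_u$. The systematic error at step $t+1$ is therefore
$$\mathbb E\Big\|\sum_{u\le t}K_{t-u}(I-\Pi)d_u\Big\|^2\le\sum_{u\le t}\|K_{t-u}(I-\Pi)\|_F^2\le S_r .$$
Summing over $t<H$ proves the upper bound.

For sharpness, take $n>m$ and $s_t=(u_t,v_t)\in\mathbb R^{2n}$, with $u_{t+1}=a_t$, $v_{t+1}=u_t$, $\Sigma=I$ and no noise. This system is stationary, and $S_r=n-r$. The action $a_t$ is independent of $(u_t,z_t)$, so the term $G'a_t$ cannot help to predict $v_{t+1}=u_t$. The rest of that prediction lies in a fixed subspace of dimension at most $m$, while $u_t$ has covariance $I_n$. Every step thus costs at least $n-m$. Hence $R_m/S_r\ge H(n-m)/(n-r)$, which tends to $H$ as $n\to\infty$. □

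### A.5 Proof of Proposition 2

Let $\hat s_{t+1}=U_tEs_0$ be an optimal rank-$r$ shared-code predictor. Use a register with $H$ slots of dimension $r$. Place $Es_0$ in the first slot, move it one slot per step, and take $C=[U_0,\dots,U_{H-1}]$. This recursive model makes the same predictions, so $R_{rH}\le S_r$.

For the converse, let $A$ be the direct sum of $r$ nilpotent shifts on $\mathbb R^{H+1}$, each with initial covariance $\operatorname{diag}(1,\delta,\dots,\delta)$. Then $S_r\to0$ as $\delta\to0$. The blocks of the $r$ unit-variance columns of $K$ are $rH$ orthonormal vectors of $\mathbb R^D$. Their approximations in (1) all lie in the range of $C$, which has dimension at most $m$. Therefore $R_m\ge rH-m$ for every $\delta>0$, and the ratio $R_m/S_r$ is unbounded when $m<rH$. □
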